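\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vhat}{\hat V}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Mean Field Equilibria for Competitive Exploration\\ with Vanishing Frictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean field model of Yang, Iyer and Frazier, in which nomadic
agents compete for randomly changing local resources. We ask how often the
agents move when the rate $\lambda$ of opportunities to move tends to infinity,
with lifetimes and resource dynamics held fixed. We assume finitely many
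resource levels, including zero, and a reward that is proportional to the
resource level and decreases strictly to zero with crowding. All equilibria
converge to one explicit allocation. It equalizes average rewards across
occupied resource levels, but it need not be a pure Nash equilibrium of the
static congestion game. The expected number of moves in a lifetime stays bounded
below a critical density of agents, is of order $\lambda^{1/3}$ at that density,
and is of order $\lambda^{1/2}$ above it. We describe the critical window and
find the leading constants: at every density for two resource levels, and
outside an explicit exceptional set for more. For two levels, strictly concave
increasing total output, and a non-integer number (above one) of agents per rich
location, we also compute the leading welfare loss of the equilibrium and of a
planner. Agents can explore too little or too much, by arbitrarily large
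factors.
\end{abstract}

\section{Introduction}

We study a population of agents who roam among many locations, in the model of
Yang, Iyer and Frazier \cite{YIF16,YIF18}. The resource at each location changes
at random and is shared by the agents present. An agent sees only the location
she occupies. At rate $\lambda$ she gets the chance to abandon it for a random
one.

There is no fee for moving. The only friction is that an agent who lands badly
must wait about $1/\lambda$ before she can leave again. This suggests a
question: \emph{as the friction vanishes, where do the agents end up, and do
they ever settle down?} One might expect each agent to make a few moves, find a
place that cannot be improved on, and stay until its resource changes. The
population would then form a pure Nash equilibrium of the static congestion
game.

We show that this picture holds only at low density. Let $\beta$ be the number
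of agents per location, and $p_1$ the fraction of locations at the highest
resource level. Under the assumptions of Section~\ref{sec:model}, in every mean
field equilibrium the expected number of moves in a lifetime is
\[
\Theta(1)\ \text{ if }\beta<p_1,\qquad
\Theta(\lambda^{1/3})\ \text{ if }\beta=p_1,\qquad
\Theta(\lambda^{1/2})\ \text{ if }\beta>p_1 .
\]
The distribution of agents over locations converges in all three regimes. Above
the critical density, however, an agent's neighbors turn over so quickly that
her current reward says little about her prospects. The limit therefore
equalizes \emph{average} rewards across occupied resource levels. It can leave
locations empty that would pay more than half of the population is currently
earning.

The constants we obtain also permit a welfare comparison. With two resource
levels and strictly concave increasing output, a planner follows a square-root
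law too, generally with a different constant. We compute both constants when the
number of agents per rich location exceeds one and is not an integer.

\paragraph{Examples}
Suppose that drivers share the fares of a neighborhood equally, and that each
neighborhood is either busy or dead. If drivers outnumber busy neighborhoods,
the fraction of busy neighborhoods left unserved in equilibrium is of order
$\lambda^{-1/2}$. A simple rule would make it $O(\lambda^{-1})$
(Proposition~\ref{prop:equal}).

Suppose next that boats share the catch equally on grounds that are rich,
middling or barren. With the parameters given after Theorem~\ref{thm:limit},
half of the middling grounds are unfished in the limit. Meanwhile half of the
boats are paired on rich grounds, where each catches less than a middling ground
would yield.

\paragraph{Related Work}
The model, with two resource levels, is from \cite{YIF16}, which presents the
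existence and threshold structure of equilibria. The journal version
\cite{YIF18} gives full proofs for finitely many levels and studies welfare
numerically. We use its existence theorem, and the monotonicity argument of
\cite{YIF16}. We know of no earlier asymptotic formulas for these equilibria.

The closest work on the phase transition is by Ghosh et al.\ \cite{Ghosh}. In a
version of the Kolkata Paise Restaurant Problem with identical static locations
and prescribed rules of motion, they find a transition from a frozen to an
active phase. They remark that waiting for others to leave can be rational. In
such particle systems, a square-root response to weak forcing is the usual mean
field behavior \emph{at} the critical point \cite{Lubeck}. With strategic agents
we find the square root throughout the active phase, and a cube root at the
critical point.

Our limit is an ideal free distribution in the sense of Fretwell and Lucas
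\cite{FL}, for a particular interpolation of the reward. We compare it with the
pure equilibria of congestion games \cite{Rosenthal}. Agents at a crowded
location play a war of attrition \cite{MS}. Hamelin et al.\ \cite{Hamelin} study
such a game among foragers whose arrival process is given. Here the arrival rate
is the main unknown.

Vanishing frictions are a classical theme in matching and bargaining
\cite{Gale}. Shneyerov and Wong \cite{SW} obtain convergence to the competitive
outcome at a linear rate under take-it-or-leave-it offers. Dilm\'e \cite{Dilme}
shows that delay and price dispersion can survive when few traders are present
at a time. Equilibrium search effort has also been studied for customers who pay
to sample queues \cite{XH,YDG}, and for two competing explorers \cite{WP}.

\section{Model}\label{sec:model}

There are $\beta>0$ agents per location. The resource at each location is an
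independent continuous time Markov chain on a finite set $\cZ$ with
$\{0,1\}\subseteq\cZ\subset[0,1]$. Its transition rates are $\mu_{zy}>0$ for
$y\ne z$. We write $\mu_z=\sum_{y\ne z}\mu_{zy}$ and let $(p_z)$ be the
stationary law. The \emph{binary model} $\cZ=\{0,1\}$ is that of \cite{YIF16}.

Each agent has decision epochs at the points of a Poisson process of rate
$\lambda$. At an epoch she collects $zf(n)$, where $z$ is the local resource
level and $n$ is the number of agents present, herself included. She then exits
with probability $1-\gamma$, in which case a new agent appears at a uniformly
random location. Otherwise she chooses between staying and switching to a
uniformly random location. She maximizes her expected total reward.

We assume throughout that $f(1)=1$ and that $f$ decreases \emph{strictly} to
zero. The total output of $n$ agents at level $1$ is $g(n)=nf(n)$, with
$g(0)=0$.

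Lifetimes are exponential with rate $\delta=\lambda(1-\gamma)$. We study the
limit
\[
\lambda\to\infty\qquad\text{with $\delta>0$, $f$, $\cZ$ and $(\mu_{zy})$ fixed.}
\]
Up to a change of time unit, this is the same as fixing $\lambda$ and letting
$1-\gamma$ and the rates $\mu_{zy}$ tend to zero in proportion. The number of
locations is sent to infinity first: all our statements concern the mean field
system described next.

\section{Limiting infinite system}

The first three subsections recall the definitions of \cite{YIF16,YIF18}.

\subsection{Location dynamics}

A Markov strategy gives the probability $\xi(z,n)$ of staying in state $(z,n)$.
We identify it with the individual departure rate
\[
d(z,n)=\lambda\bigl(1-\gamma\xi(z,n)\bigr)\in[\delta,\lambda].
\]
Suppose that all agents use $d$ and that agents arrive at rate $\kappa>0$. A
location then jumps from $(z,n)$ to $(y,n)$ at rate $\mu_{zy}$, to $(z,n+1)$ at
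rate $\kappa$, and to $(z,n-1)$ at rate $nd(z,n)$. This chain has a unique
stationary law $\pi$, which is continuous in $(d,\kappa)$
\cite[Section~3]{YIF18}. We let $(Z,N)$ have law $\pi$.

Suppressing all switches gives an $M/M/\infty$ queue that dominates the number
of agents and is independent of the resource. Hence $N$ is stochastically
dominated by a Poisson variable of mean $\kappa/\delta$, and
\begin{equation}\label{eq:empty}
\pi(z,0)\ge p_ze^{-\kappa/\delta}.
\end{equation}
Put $\Pi(z,n)=\sum_{i\le n}\pi(z,i)$. The flows out of and into
$\{z\}\times\{0,\dots,n\}$ are equal, so
\begin{equation}\label{eq:cut}
\kappa\pi(z,n)+\mu_z\Pi(z,n)
=(n+1)d(z,n+1)\pi(z,n+1)+\sum_{y\ne z}\mu_{yz}\Pi(y,n).
\end{equation}
Summing over $z$ and then over $n$ gives
\begin{equation}\label{eq:kappa}
\kappa=\E[N\,d(Z,N)].
\end{equation}

\subsection{Agent's decision problem}

While an agent remains at a location, she sees the same chain on $n\ge1$, except
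that downward jumps have rate $(n-1)d(z,n)$. Let $Q$ be the generator of this
chain $(Z_t,N_t)$, and let $\tau$ be an independent exponential time of rate
$\lambda$. If switching is worth $C>0$, her value $V$ at an epoch and her value
$\vhat$ of staying are the bounded solution of
\begin{equation}\label{eq:bellman}
V(z,n)=zf(n)+\gamma\max\{\vhat(z,n),C\},\qquad
\vhat(z,n)=\E_{(z,n)}V(Z_\tau,N_\tau).
\end{equation}

\subsection{Mean field equilibrium}

\begin{definition}
A mean field equilibrium is a triple $(d,\kappa,C)$ such that $d=\delta$ where
$\vhat>C$, $d=\lambda$ where $\vhat<C$, $\E N=\beta$, and $C=\E\vhat(Z,N+1)$.
\end{definition}

Under our assumptions an equilibrium exists for every $\beta>0$ and
$\lambda>\delta$ \cite[Theorem~3.1]{YIF18}. We do not need it to be unique. We
write $w=(1-\gamma)C$ for the average reward per epoch. New agents arrive at
rate $\delta\beta$ per location, and all other arrivals are switches. The mean
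number of moves in a lifetime is therefore $\kappa/(\delta\beta)-1$.

\subsection{The ideal free allocation}

Let $G$ be the piecewise linear interpolation of $g$. Put $\varphi(x)=G(x)/x$,
with $\varphi(0)=1$. Then $\varphi=1$ on $[0,1]$. For an integer $m\ge1$ and
$\theta\in[0,1]$, the value $\varphi(m+\theta)$ is an average of $f(m)$ and
$f(m+1)$, with weight $\theta(m+1)/(m+\theta)$ on the latter. So $\varphi$
decreases strictly and continuously to zero on $[1,\infty)$. We look for $w^*$
and $x_z\ge0$ such that
\begin{equation}\label{eq:ifd}
\sum_zp_zx_z=\beta,\qquad
z\varphi(x_z)\le w^*\ \text{ for all $z$, with equality if }x_z>0 .
\end{equation}
There is exactly one solution. Indeed, $w^*$ must lie in $(0,1]$. It forces
$x_z=0$ for $z<w^*$ and $x_z=\varphi^{-1}(w^*/z)>1$ for $z>w^*$, and it allows
any $x_z\in[0,1]$ for $z=w^*$. As $w^*$ decreases from $1$ to $0$, the resulting
values of $\sum_zp_zx_z$ cover $[0,\infty)$ exactly once.

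If $\beta\le p_1$, then $w^*=1$, $x_1=\beta/p_1$, and the other $x_z$ vanish. If
$\beta>p_1$, then $w^*<1$. Define
\[
\pi^*(z,n)=p_z\bigl(1-|n-x_z|\bigr)^+,\qquad
\Pi^*(z,n)=\sum_{i\le n}\pi^*(z,i).
\]
Under $\pi^*$, a location at level $z$ holds $\lfloor x_z\rfloor$ or
$\lceil x_z\rceil$ agents, and $x_z$ on average.

We call $\beta$ \emph{regular} if no $x_z$ is a positive integer. In the binary
model this means that $\beta/p_1$ is not an integer. In general, the irregular
densities are isolated unless $y=zf(n)$ for some $n$ and distinct levels $y,z$.

\section{Main results}

Every statement in this section holds along an arbitrary sequence of equilibria
with $\lambda\to\infty$. We first locate the agents.

\begin{theorem}\label{thm:limit}
For every $\beta>0$, we have $w\to w^*$, and $\pi\to\pi^*$ in total variation.
\end{theorem}

The limit need not be a pure Nash equilibrium of the static game in which agents
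pick locations with full information. Take $\cZ=\{0,\frac23,1\}$ with equal
stationary probabilities, $f(n)=1/n$, and $\beta=\frac23$. The only pure
equilibrium of the static game places one agent at each location with a positive
resource. Its output per location is $\frac59$. In contrast, \eqref{eq:ifd} gives
$w^*=\frac23$, $x_1=\frac32$ and $x_{2/3}=\frac12$, with output $\frac49$. Half
of the agents earn $\frac12$, while a sixth of all locations are empty and would
pay $\frac23$. The paired agents gain nothing by leaving, because an agent who
stays at a rich location is alone a third of the time.

We turn to the rate of movement. Put $\nu=\delta+\mu_1$ and
\[
J(z,n)=(n+1)\delta\pi^*(z,n+1)+\sum_{y\ne z}\mu_{yz}\Pi^*(y,n),\qquad
R(z,n)=\sum_{i>n}\bigl(zf(i)-w^*\bigr)^+ .
\]
The two constants that govern the dense regime are the finite sums
\begin{equation}\label{eq:AB}
A=\sum_z\sum_{n\ge0}J(z,n)R(z,n),\qquad
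B=\sum_zB_z,\quad\text{where }
B_z=\pi^*(z,\lceil x_z\rceil)\,
\frac{w^*-zf(\lceil x_z\rceil+1)}{\lceil x_z\rceil+1}.
\end{equation}
Each $B_z$ is nonnegative, and $B_0=p_0w^*>0$. If $\beta>p_1$, then
$A\ge\mu_{01}p_0(1-w^*)>0$.

\begin{theorem}\label{thm:rate}
The equilibrium arrival rate behaves as follows.
\begin{enumerate}
\item[(i)] If $\beta<p_1$, then $\kappa\to\nu\beta/(p_1-\beta)$.
\item[(ii)] If $\beta=p_1+t\lambda^{-1/3}$ for a fixed real $t$, then
$\kappa/\lambda^{1/3}$ converges to the unique positive root $k$ of
\[
\frac{1-\E Z}{2\nu(1-f(2))}\,k^2-\frac{\nu p_1}{k}=t .
\]
In particular, at $\beta=p_1$ we have
$\kappa^3/\lambda\to2p_1\nu^2(1-f(2))/(1-\E Z)$.
\item[(iii)] If $\beta>p_1$, then all limit points of $\kappa^2/\lambda$ lie in
$[A/B,\,A/B_0]$. If $\beta$ is also regular, then
\[
\kappa\sim\sqrt{A\lambda/B}.
\]
\end{enumerate}
In case (iii), let $z$ be a level for which $x_z$ is not an integer. For large
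$\lambda$, agents at that level stay if $n<\lceil x_z\rceil$, switch if
$n>\lceil x_z\rceil$, and switch with probability $\Theta(\lambda^{-1/2})$ if
$n=\lceil x_z\rceil$.
\end{theorem}

In the binary model we can also find the constant at the remaining densities.

\begin{proposition}\label{prop:integer}
In the binary model, let $\beta=qp_1$ for an integer $q\ge2$. Then
$\kappa^2/\lambda$ converges to the median of
\[
\frac AB,\qquad\frac A{B_0},\qquad
H=\frac{p_1\bigl(\delta q+\mu_1q(q+1)/2\bigr)}{p_0+p_1/(q+1)} .
\]
\end{proposition}

\section{Proof outline}

Complete proofs are in Appendix~\ref{app}. They rest on the condition
$C=\E\vhat(Z,N+1)$: measured against $C$, a mover's expected gain from landing
well equals her expected loss from landing badly.

Suppose that $\kappa$ is large. A mover lands well if she finds a vacancy, that
is, a location where she strictly prefers to stay. Exits and changes of resource
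create vacancies at the bounded rates $J$, and arrivals fill them at rate
$\kappa$. She therefore finds one with probability about $J/\kappa$. Later
arrivals erase her advantage, so the find is worth only about $R/\kappa$.
Competition enters twice, and her expected gain is about $A/\kappa^2$.

A mover lands badly if she enters a poor or overfull location. This happens with
probability bounded away from zero, and the harm lasts a time of order
$1/\lambda$. At a regular density her expected loss is about $B/\lambda$.
Equating gain and loss gives the square-root law.

At the critical density the average reward is already within $O(1/\kappa)$ of
the largest possible reward. A vacancy is then worth only order $\kappa^{-2}$.
The gain is of order $\kappa^{-3}$, which gives the cube root.

To make this rigorous we need bounds that hold for all equilibria. A maximum
principle, summed over $n$, bounds the thresholds uniformly and shows that no
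position is worth more than $O(1/\kappa)$ above a fresh draw
(Lemma~\ref{lem:bounds}). We then treat bounded $\kappa$ (Lemma~\ref{lem:slow})
and divergent $\kappa$ (Lemma~\ref{lem:fast}) separately. In the second case, the
Bellman equation at the threshold combines with \eqref{eq:cut} to give
\eqref{eq:ifd}.

\section{Comparative statics}

In this section we work in the binary model with $x=\beta/p_1\ge1$. When $g$ is
concave and non-decreasing, no allocation has output per location above
$p_1G(x)$, and $\pi^*$ attains this value. We measure the welfare loss by
\[
L=p_1G(x)-\E[Zg(N)].
\]
A \emph{planner} may impose any common Markov strategy $d$. The condition
$\E N=\beta$ then determines $\kappa$ \cite[Section~3]{YIF18}. Let $L^\circ$ be
the infimum of the losses she can achieve.

\subsection{Concave output}

Assume that the increments of $g$ are positive and strictly decreasing. Let
$x=m+\theta$, with $m\ge1$ an integer and $0<\theta<1$. Then $w^*=G(x)/x$, and
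\eqref{eq:AB} becomes
\begin{equation}\label{eq:ABbin}
A=p_1\Bigl[\mu_1\sum_{n=1}^m\bigl(g(n)-nw^*\bigr)
+\delta(1-\theta)\bigl(g(m)-mw^*\bigr)\Bigr],\qquad
B=p_0w^*+p_1\theta\,\frac{w^*-f(m+2)}{m+2}.
\end{equation}
The planner values an agent at her marginal product $s=g(m+1)-g(m)$. Define
\[
\ell(0,n)=sn,\qquad \ell(1,n)=g(m)+s(n-m)-g(n),
\]
and the positive constants
\begin{equation}\label{eq:ABplan}
A^\circ=p_1\Bigl[\mu_1\sum_{n=0}^{m-1}\ell(1,n)
+\delta m(1-\theta)\ell(1,m-1)\Bigr],\qquad
B^\circ=p_0s+p_1\theta\,\frac{\ell(1,m+2)}{m+2}.
\end{equation}

\begin{theorem}\label{thm:welfare}
Under these assumptions, $L^\circ\sim2\sqrt{A^\circ B^\circ/\lambda}$. Any
sequence of strategies with $L\sim L^\circ$ has arrival rate
$\kappa^\circ\sim\sqrt{A^\circ\lambda/B^\circ}$. Along every sequence of
equilibria,
\[
\frac{\kappa}{\kappa^\circ}\to r=\sqrt{\frac{AB^\circ}{A^\circ B}},\qquad
\frac{L}{L^\circ}\to\frac12\Bigl(r+\frac1r\Bigr).
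\]
\end{theorem}

Thus agents explore too little when $r<1$ and too much when $r>1$. Both occur.

\begin{corollary}\label{cor:r}
Fix $\delta$ and the resource process, in the setting of
Theorem~\ref{thm:welfare}.
\begin{enumerate}
\item[(i)] For every admissible $g$, we have $r\to0$ as $x\downarrow1$.
\item[(ii)] There are admissible $g$ and $x$ for which $r$ is arbitrarily large.
\item[(iii)] If $g(n)=n^\alpha$ with $0<\alpha<1$, then $r\to1$ as $x\to\infty$
through non-integers.
\end{enumerate}
\end{corollary}

Part (iii) covers the reward $f(n)=1/\sqrt n$ used in the numerical study of
\cite{YIF16}.

\subsection{Equal sharing}

When $f(n)=1/n$, the loss is $L=\pi(1,0)$, the fraction of locations that are
rich and empty. In this case the equilibrium misses even the optimal order.

\begin{proposition}\label{prop:equal}
Let $f(n)=1/n$. If $\beta>p_1$, then $L=\Theta(\lambda^{-1/2})$ in equilibrium,
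whereas $L^\circ=O(\lambda^{-1})$. If $\beta=p_1$, then
$L=\Theta(\lambda^{-1/3})$ in equilibrium, whereas $L^\circ=O(\lambda^{-1/2})$.
\end{proposition}

\section{Conclusion}

Once agents are at least as numerous as the best locations, removing frictions
makes the number of moves in a lifetime diverge. The allocation still converges,
but the continuing turnover shapes its limit, so the static congestion game can
give the wrong prediction however fast the agents are.

Our proofs use the strict monotonicity of $f$ and the presence of a zero
resource level. With three or more levels, at irregular densities above $p_1$,
we have found the order of $\kappa$ but not its constant. Two further questions
are how fast $\lambda$ may grow with the number of locations in a finite system,
and whether a toll or subsidy on switching implements the planner's rate.

\begin{thebibliography}{99}
\bibitem{Dilme} F.~Dilm\'e. Bargaining in small dynamic markets. ECONtribute
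Discussion Paper 193, 2022.
\bibitem{FL} S.~D. Fretwell and H.~L. Lucas. On territorial behavior and other
factors influencing habitat distribution in birds. \emph{Acta Biotheoretica} 19,
1969.
\bibitem{Gale} D.~Gale. Limit theorems for markets with sequential bargaining.
\emph{J. Economic Theory} 43, 1987.
\bibitem{Ghosh} A.~Ghosh, D.~De Martino, A.~Chatterjee, M.~Marsili and B.~K.
Chakrabarti. Phase transitions in crowd dynamics of resource allocation.
\emph{Phys. Rev. E} 85, 021116, 2012.
\bibitem{Hamelin} F.~Hamelin, P.~Bernhard, A.~J. Shaiju and \'E.~Wajnberg.
Foraging under competition: evolutionarily stable patch-leaving strategies with
random arrival times. 2.~Interference competition. In \emph{Advances in Dynamic
Game Theory}, Birkh\"auser, 2007.
\bibitem{Lubeck} S.~L\"ubeck. Universal scaling behavior of non-equilibrium
phase transitions. \emph{Int. J. Mod. Phys. B} 18, 2004.
\bibitem{MS} J.~Maynard Smith. The theory of games and the evolution of animal
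conflicts. \emph{J. Theoretical Biology} 47, 1974.
\bibitem{Rosenthal} R.~W. Rosenthal. A class of games possessing pure-strategy
Nash equilibria. \emph{Int. J. Game Theory} 2, 1973.
\bibitem{SW} A.~Shneyerov and A.~C.~L. Wong. The rate of convergence to perfect
competition of matching and bargaining mechanisms. \emph{J. Economic Theory}
145, 2010.
\bibitem{WP} J.~P. Wolfe and J.~B. Plotkin. Competitive exploration in
structured environments. arXiv:2610.34643, 2026.
\bibitem{XH} J.~Xu and B.~Hajek. The supermarket game. \emph{Stochastic Systems}
3, 2013.
\bibitem{YDG} L.~Yang, L.~Debo and V.~Gupta. Search among queues under quality
differentiation. \emph{Management Science} 65, 2019.
\bibitem{YIF16} P.~Yang, K.~Iyer and P.~Frazier. Mean field equilibria for
competitive exploration in resource sharing settings. arXiv:1602.06571, 2016.
\bibitem{YIF18} P.~Yang, K.~Iyer and P.~Frazier. Mean field equilibria for
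resource competition in spatial settings. \emph{Stochastic Systems} 8, 2018.
Numbering as in arXiv:1707.07919.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

To cover the critical window, we let the density $\beta_\lambda=\E N$ depend on
$\lambda$, with $\beta_\lambda\to\beta\in(0,\infty)$. The quantities $w^*$,
$x_z$ and $\pi^*$ refer to the limit $\beta$. Constants, including those in
$O(\cdot)$, depend neither on $\lambda$ nor on the choice of equilibrium, and
$\lambda$ is always large. By \eqref{eq:kappa},
$\delta\beta_\lambda\le\kappa\le\lambda\beta_\lambda$.

\subsection{Flow estimates and the advantage of staying}

\begin{lemma}\label{lem:flow}
For any strategies and arrival rates with $\E N=O(1)$, the following hold.
\begin{enumerate}
\item[(a)] $(n+1)d(z,n+1)\pi(z,n+1)=\kappa\pi(z,n)+O(1)$. In particular, if
$d(z,n+1)=\delta$, then $\pi(z,n)=O(1/\kappa)$.
\item[(b)] $\E[N;\,d(Z,N)=\lambda]\le\kappa/\lambda$.
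\item[(c)] If $d(z,n)=\lambda$ for all $n>j$, then
$\lambda\,\E[N;\,Z=z,\,N>j]\le\kappa\,\Prob(Z=z,\,N\ge j)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from \eqref{eq:cut} and \eqref{eq:kappa}. Since
$\sum_{y\ne z}\mu_{yz}p_y=\mu_zp_z$, equation \eqref{eq:cut} also gives
\[
(n+1)d(z,n+1)\pi(z,n+1)\le\kappa\pi(z,n)+\sum_{y\ne z}\mu_{yz}\Prob(Z=y,\,N>n).
\]
Summing over $n\ge j$ proves (c).
\end{proof}

For an equilibrium, let $u=(\vhat-C)/\lambda$. Then $d=\delta$ where $u>0$, and
$d=\lambda$ where $u<0$. The first equation in \eqref{eq:bellman} gives
\[
V-\vhat=zf(n)-w+(\lambda-\delta)u^+-\lambda u=zf(n)-w-du,
\]
and the second gives $\lambda(V-\vhat)+Q\vhat=0$. Hence, for $n\ge1$,
\begin{equation}\label{eq:u}
zf(n)-w+d(z,n)\bigl[(n-1)u(z,n-1)-nu(z,n)\bigr]
+\kappa\bigl[u(z,n+1)-u(z,n)\bigr]+Mu(z,n)=0 .
\end{equation}
Here $Mu(z,n)=\sum_{y\ne z}\mu_{zy}[u(y,n)-u(z,n)]$, and a term with a zero
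coefficient is read as zero. The condition on $C$ says that
\begin{equation}\label{eq:S}
S^+=S^-,\qquad\text{where }S^\pm=\sum_{z,n}\pi(z,n)\,u(z,n+1)^\pm .
\end{equation}

\begin{lemma}\label{lem:basic}
In every equilibrium, $u(z,n)$ is non-increasing in $n$, and $u\ge-w/\lambda$.
Moreover $\beta_\lambda w=\E[Zg(N)]$, so that $w\le1$.
\end{lemma}

\begin{proof}
For monotonicity we follow \cite[Lemma~4.1]{YIF16}. Run two copies of the chain
$Q$ along the same resource path, independently until they meet and together
afterwards. The counts move by single steps, so they remain ordered. Value
iteration in \eqref{eq:bellman} therefore preserves monotonicity in $n$. The
lower bound restates $\vhat\ge\gamma C$.

Finally, apply the generator of the location chain to the function $nu(z,n)$. By
\eqref{eq:u}, the result is $\kappa u(z,n+1)-zg(n)+nw$ for all $n\ge0$. Its mean
under $\pi$ vanishes, because $u$ is bounded and $N$ has all moments. The first
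term has mean zero by \eqref{eq:S}.
\end{proof}

\subsection{Uniform bounds}

Let $m_z$ be the number of $n\ge1$ with $u(z,n)>0$.

\begin{lemma}\label{lem:bounds}
There are constants $c>0$ and $K$ such that every equilibrium satisfies:
\begin{enumerate}
\item[(a)] $w\ge c$;
\item[(b)] $|u|\le K/\kappa$, and $u(z,n)<0$ for $n>K$;
\item[(c)] $\kappa\le K\sqrt\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $u(1,1)\le0$, then \eqref{eq:u} at $(1,1)$ and the bound
$u\ge-w/\lambda$ give
\[
1-w\le(\kappa+\mu_1)w/\lambda\le(\beta_\lambda+1)w,
\]
which bounds $w$ below. If $u(1,1)>0$, then $d(1,1)=\delta$, and stationarity at
the state $(1,1)$ gives $(\kappa+\nu)\pi(1,1)\ge\kappa\pi(1,0)$. As
$\kappa\ge\delta\beta_\lambda$, this yields $\pi(1,0)=O(\pi(1,1))$. By Markov's
inequality there is a constant $n_0$ with $\Pi(1,n_0)\ge p_1/2$. Hence
$\Prob(Z=1,\,1\le N\le n_0)$ is bounded away from zero. So is $w$, by
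Lemma~\ref{lem:basic}.

(b) The function $h(n)=\max_zu(z,n)$ is non-increasing. Suppose that $h(n)>0$,
and take a level attaining the maximum. There $d=\delta$ and $Mu\le0$, so
\eqref{eq:u} implies
\[
0\le f(n)-w+\delta\bigl[(n-1)h(n-1)-nh(n)\bigr]+\kappa\bigl[h(n+1)-h(n)\bigr].
\]
If $h(j)>0$, we may sum this over $n=1,\dots,j$. Both brackets telescope, and
\[
0\le\kappa\bigl[h(1)-h(j+1)\bigr]\le\sum_{n=1}^j\bigl(f(n)-c\bigr).
\]
Since $f(n)\to0$, such $j$ are bounded by a constant $j_0$. Taking the largest
one gives $\kappa h(1)\le j_0$, a bound that is trivial if there is none.
Together with $u\ge-1/\lambda\ge-\beta_\lambda/\kappa$, this proves the first
claim.

Now let $n\ge j_0+2$ and $f(n)<c$. Then $u\le0$ at $n-1$, $n$ and $n+1$, at all
levels. If $u(z,n)$ were zero, the left side of \eqref{eq:u} would be at most
$zf(n)-w<0$. Hence $u(z,n)<0$.

(c) The numbers $m_z$ are bounded, and $\pi(z,n)=O(1/\kappa)$ for $n<m_z$ by
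Lemma~\ref{lem:flow}(a). With (b), this gives $S^+=O(\kappa^{-2})$. Equation
\eqref{eq:u} at $(0,1)$ and monotonicity give
$d(0,1)u(0,1)\le-c+O(1/\kappa)$. If $\kappa$ exceeds a suitable constant, it
follows that $u(0,n)\le u(0,1)\le-c/(2\lambda)$ for all $n$. Then
$S^-\ge p_0c/(2\lambda)$, and \eqref{eq:S} gives $\kappa^2=O(\lambda)$.
\end{proof}

Combining (c) with Lemma~\ref{lem:flow}(b), we obtain
\begin{equation}\label{eq:neg}
\E[N;\,u(Z,N)<0]\le\kappa/\lambda\to0 .
\end{equation}
In particular $\E[N;\,N>K]\to0$. Every limit point of $\pi$ is therefore a
probability law with resource marginal $(p_z)$ and mean occupancy $\beta$.

\subsection{Bounded arrival rates}

\begin{lemma}\label{lem:slow}
If $\kappa$ is bounded along a sequence of equilibria, then $\beta<p_1$,
$w\to w^*$, $\pi\to\pi^*$ and $\kappa\to\nu\beta/(p_1-\beta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:empty}, each $\pi(z,0)$ is bounded away from zero. Since
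$S^+=S^-\le1/\lambda$, we have $u(z,1)^+=O(1/\lambda)$, and so
$|u|=O(1/\lambda)$ everywhere. Equation \eqref{eq:u} at $(z,1)$ becomes
\[
z-w=d(z,1)u(z,1)+O(1/\lambda).
\]
We always have $du\le\delta u^+$, so the case $z=1$ gives $w\to1$. The other
cases then give $u(z,1)<0$ for $z<1$. Thus $S^->0$, and \eqref{eq:S} forces
$u(1,1)>0$.

By Lemma~\ref{lem:basic}, $\E[N-Zg(N)]=\beta_\lambda(1-w)\to0$. The quantity
$1-zf(n)$ is bounded away from zero on occupied states other than $(1,1)$. Hence
$\pi(1,1)\to\beta$, $\pi(1,0)\to p_1-\beta$, and $\pi(z,0)\to p_z$ for $z<1$. As
$\pi(1,0)$ is bounded away from zero, $\beta<p_1$. These limits are $\pi^*$, and
$w^*=1$. Finally, \eqref{eq:cut} at $(1,0)$ gives
\[
\kappa\pi(1,0)\to\delta\beta+\mu_1p_1-\mu_1(p_1-\beta)=\nu\beta. \qedhere
\]
\end{proof}

\subsection{Divergent arrival rates}

Suppose that $\kappa\to\infty$. By the bounds above, every subsequence has a
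further subsequence along which the $m_z$ are constant and $w$, $\pi$ and
$\lambda u^-$ converge pointwise. Call such a subsequence \emph{convergent}.

\begin{lemma}\label{lem:fast}
Along a convergent subsequence with $\kappa\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] $w\to w^*$ and $\pi\to\pi^*$. For each $z$, we have
$x_z=m_z+\theta_z$ with $\theta_z\in[0,1]$, and eventually $u(z,m_z+2)<0$.
\item[(b)] $\kappa\pi(z,n)\to J(z,n)$ for $n<m_z$, and $\kappa^2S^+\to A$.
\item[(c)] The contribution of level $z$ to $\lambda S^-$ tends to a limit in
$[0,B_z]$. The limit is $B_z$ if $\theta_z>0$ or $x_z=0$. It is zero if
$\theta_z=0$ and eventually $u(z,m_z+1)=0$.
\item[(d)] Some $m_z$ is positive, and $\beta\ge p_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar w>0$ and $\bar\pi$ be the limits of $w$ and $\pi$. Fix $z$, write
$m=m_z$, and omit the argument $z$ from $u$, $d$ and $\pi$. By
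Lemma~\ref{lem:bounds}, $u\to0$ and $Mu\to0$. For $n>m$ we also have
$\kappa|u(n)|\le\kappa/\lambda\to0$.

\emph{Below the threshold.} For $1\le n\le m$ we have $d(n)=\delta$, so
\eqref{eq:u} gives $\kappa[u(n)-u(n+1)]\to zf(n)-\bar w$. Therefore
\begin{equation}\label{eq:below}
zf(n)\ge\bar w,\qquad
\kappa u(n)\to\sum_{i=n}^m\bigl(zf(i)-\bar w\bigr)\qquad(1\le n\le m).
\end{equation}
By Lemma~\ref{lem:flow}(a), $\bar\pi(n)=0$ for $n<m$.

\emph{Above the threshold.} For each fixed $n>m$, equation \eqref{eq:u} gives
\begin{equation}\label{eq:above}
d(n)\bigl[(n-1)u(n-1)-nu(n)\bigr]\to\bar w-zf(n).
\end{equation}
At $n=m+1$ the bracket is nonnegative, so $zf(m+1)\le\bar w$. As $f$ is strictly
decreasing and $\bar w>0$, it follows that $zf(m+2)<\bar w$. Since
$u(m+1)\le0$, relation \eqref{eq:above} at $n=m+2$ shows that eventually
$u(m+2)<0$. By monotonicity and \eqref{eq:neg}, $\bar\pi(n)=0$ for $n\ge m+2$.
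We may thus write
\[
\bar\pi(m)=p_z(1-\theta),\qquad\bar\pi(m+1)=p_z\theta,\qquad\theta\in[0,1].
\]

\emph{At the threshold.} Multiply \eqref{eq:above} at $n=m+1$ by
$(m+1)\pi(m+1)$, and use Lemma~\ref{lem:flow}(a). This gives
\[
\bigl(\kappa\pi(m)+O(1)\bigr)\bigl[mu(m)-(m+1)u(m+1)\bigr]
\to p_z\theta\bigl((m+1)\bar w-zg(m+1)\bigr).
\]
By \eqref{eq:below}, the left side tends to $p_z(1-\theta)(zg(m)-m\bar w)$. This
is also true when $m=0$. Equating the two limits,
\[
zG(m+\theta)=\bar w\,(m+\theta).
\]
If $m+\theta>0$, this says that $z\varphi(m+\theta)=\bar w$. If $m+\theta=0$, we
have already shown that $z=zf(1)\le\bar w$. Since $\bar\pi$ has mean $\beta$, the
numbers $\bar w$ and $m_z+\theta_z$ solve \eqref{eq:ifd}. The solution is unique,
which proves (a).

\emph{The gain.} For $n<m$ we have $d(n+1)=\delta$ and $\Pi^*(z,n)=0$, so
\eqref{eq:cut} gives $\kappa\pi(n)\to J(z,n)$. We have shown that $zf(i)\ge w^*$
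for $i\le m$ and $zf(i)\le w^*$ for $i>m$. Hence $\kappa u(n+1)\to R(z,n)$ for
$n<m$, by \eqref{eq:below}, and $R(z,n)=0$ for $n\ge m$. Summing over $n$ and
$z$ proves (b).

\emph{The loss.} Let $a=\lim\lambda|u(m+1)|$ and $b=\lim\lambda|u(m+2)|$. Since
$\lambda u^-\le1$, the contribution of level $z$ to $\lambda S^-$ tends to
$p_z[(1-\theta)a+\theta b]$. Relation \eqref{eq:above} at $n=m+2$ gives
\[
(m+2)b-(m+1)a=w^*-zf(m+2).
\]
If $\theta>0$, then \eqref{eq:neg} forces $u(m+1)=0$ eventually. So $a=0$ and
$\lceil x_z\rceil=m+1$, and the limit equals $B_z$.

If $\theta=0$, then $\lceil x_z\rceil=m$ and the limit is $p_za$. We have
$-d(m+1)u(m+1)=\lambda|u(m+1)|$. So \eqref{eq:above} at $n=m+1$ gives
$(m+1)a\le w^*-zf(m+1)$, with equality when $m=0$. This proves (c).

By (c), $\lim\lambda S^-\ge B_0>0$. Hence $S^+>0$, and $x_z\ge m_z\ge1$ for some
$z$. This is impossible when $\beta<p_1$, which proves (d).
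\end{proof}

We note one more consequence of \eqref{eq:above}, at $n=1$. If $z<w^*$, then
$m_z=0$ and eventually $u(z,1)<0$, so all agents at level $z$ switch.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems \ref{thm:limit} and \ref{thm:rate}]
By Lemmas \ref{lem:slow} and \ref{lem:fast}(d), $\kappa$ is bounded if
$\beta<p_1$ and tends to infinity if $\beta\ge p_1$. In the first case,
Lemma~\ref{lem:slow} gives Theorem~\ref{thm:limit} and
Theorem~\ref{thm:rate}(i). In the second case it suffices to argue along
convergent subsequences, and Lemma~\ref{lem:fast}(a) gives
Theorem~\ref{thm:limit}.

For (iii), equation \eqref{eq:S} gives
\begin{equation}\label{eq:ratio}
\frac{\kappa^2}{\lambda}=\frac{\kappa^2S^+}{\lambda S^-}.
\end{equation}
The numerator tends to $A$, and the denominator tends to a point of $[B_0,B]$.
If $\beta$ is regular, every level has $\theta_z>0$ or $x_z=0$, so that point is
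$B$. If $x_z$ is not an integer, then $m_z=\lfloor x_z\rfloor$ and
$0<\theta_z<1$, and Lemma~\ref{lem:flow}(a) gives $d(z,m_z+1)=\Theta(\kappa)$.
The probability of switching is $(d-\delta)/(\lambda-\delta)$, which proves the
last assertion of the theorem.

For (ii), the limiting density is $p_1$. So $w^*=1$, $x_1=1$, and $x_z=0$ for
$z<1$. By Lemma~\ref{lem:fast}, $m_z=0$ for $z<1$, while $m_1=1$ and
$\theta_1=0$. Consequently
\[
S^+=\pi(1,0)u(1,1),\qquad \kappa\pi(1,0)\to J(1,0)=\nu p_1 .
\]
Relation \eqref{eq:above} at the state $(1,2)$ reads
\begin{equation}\label{eq:pair}
d(1,2)\bigl[u(1,1)-2u(1,2)\bigr]\to1-f(2).
\end{equation}
Suppose that $u(1,2)<0$ infinitely often. Along those terms \eqref{eq:pair} gives
$u(1,1)=O(1/\lambda)$, so $S^+=o(1/\lambda)$. This contradicts
$\lim\lambda S^->0$. Thus $u(1,2)=0$ eventually, and Lemma~\ref{lem:fast}(c)
gives
\[
\lambda S^-\to\sum_{z<1}p_z(1-z)=1-\E Z .
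\]
By Lemma~\ref{lem:flow}(a), $2d(1,2)\pi(1,2)\sim\kappa p_1$. With
\eqref{eq:pair}, this gives $u(1,1)\sim2(1-f(2))\pi(1,2)/(\kappa p_1)$.
Substituting into $S^+=S^-$, we find
\[
\pi(1,2)\sim\rho\,\frac{\kappa^2}{\lambda},\qquad\text{where }
\rho=\frac{1-\E Z}{2\nu(1-f(2))}.
\]
We have $u<0$ at every occupied state other than $(1,1)$ and $(1,2)$. Hence, by
\eqref{eq:neg},
\[
\beta_\lambda-p_1=\pi(1,2)-\pi(1,0)+O(\kappa/\lambda).
\]
The error term is $o(\kappa^2/\lambda)$. With $k_\lambda=\kappa\lambda^{-1/3}$,
the last equation becomes
\[
(\rho+o(1))\,k_\lambda^2-\frac{\nu p_1+o(1)}{k_\lambda}=t .
\]
So $k_\lambda$ stays in a compact subset of $(0,\infty)$, and each limit point
solves $\rho k^2-\nu p_1/k=t$. The left side increases strictly from $-\infty$
to $\infty$, so the root is unique.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:integer}]
Pass to a convergent subsequence along which $u(1,q+1)$ has constant sign, and
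let $\Lambda=\lim\kappa^2/\lambda\in[A/B,A/B_0]$. By Lemma~\ref{lem:fast}(a),
$m_1\in\{q-1,q\}$. The condition $\E N=qp_1$ can be written as
\[
\sum_{n<q}(q-n)\pi(1,n)=\E[N;\,Z=0]+\sum_{n>q}(n-q)\pi(1,n).
\]
By Lemma~\ref{lem:flow}(c), the right side is
$\pi(0,1)+\pi(1,q+1)+o(\kappa/\lambda)$.

Multiply both sides by $\kappa$. By \eqref{eq:cut} and $d\ge\delta$, the left
side is at least
\[
\sum_{n<q}(q-n)J(1,n)+o(1)=p_1\bigl(\delta q+\mu_1q(q+1)/2\bigr)+o(1),
\]
with equality if $m_1=q$. By Lemma~\ref{lem:flow}(a) and $d\le\lambda$, the right
side is at least $\Lambda\,(p_0+p_1/(q+1))+o(1)$, with equality if
$u(1,q+1)<0$. Combine these facts with \eqref{eq:ratio} and
Lemma~\ref{lem:fast}(c). There are three cases.
\begin{itemize}
\item If $m_1=q$ and $u(1,q+1)=0$, then $\Lambda=A/B_0$ and $\Lambda\le H$.
\item If $m_1=q$ and $u(1,q+1)<0$, then $\Lambda=H$.
\item If $m_1=q-1$, then $\theta_1=1$ and $u(1,q+1)<0$. So $\Lambda=A/B$ and
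$\Lambda\ge H$.
\end{itemize}
In each case $\Lambda$ is the stated median.
\end{proof}

\subsection{Welfare}

\begin{proof}[Proof of Theorem \ref{thm:welfare}]
Whenever $\E N=\beta$, we have $L=\E\,\ell(Z,N)$. The function $\ell$ vanishes at
$(0,0)$, $(1,m)$ and $(1,m+1)$, which form the support of $\pi^*$. Elsewhere it
lies between two positive multiples of $n+1$, because $g$ is strictly concave
and increasing. Hence $L\to0$ implies $\pi\to\pi^*$.

\emph{A lower bound.} Take any strategies with $\E N=\beta$ and $L\to0$. From
\eqref{eq:cut} and $\delta\le d\le\lambda$ we get
\begin{equation}\label{eq:three}
\begin{gathered}
\kappa\pi(1,n)\ge J(1,n)+o(1)\qquad(n<m),\\
\lambda\pi(0,1)\ge\kappa\pi(0,0)+O(1),\qquad
(m+2)\lambda\pi(1,m+2)\ge\kappa\pi(1,m+1)+O(1).
\end{gathered}
\end{equation}
Since $A^\circ=\sum_{n<m}J(1,n)\ell(1,n)$, it follows that
\begin{equation}\label{eq:lower}
L\ge\frac{A^\circ+o(1)}{\kappa}+\bigl(B^\circ+o(1)\bigr)\frac\kappa\lambda
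+O(1/\lambda).
\end{equation}
By the inequality of arithmetic and geometric means,
$\liminf\sqrt\lambda\,L^\circ\ge2\sqrt{A^\circ B^\circ}$.

\emph{Strategies that attain it.} Call $d$ \emph{simple} if $d(1,n)=\delta$ for
$n\le m$, $d(1,n)=\lambda$ for $n\ge m+2$, and $d(0,n)=\lambda$ for all $n$. Only
$d(1,m+1)$ is left free. Take simple strategies with $\E N=\beta$ and
$\kappa\sim k\sqrt\lambda$, where $k>0$. Lemma~\ref{lem:flow}(a),(b) gives
$L\to0$, and the relations in \eqref{eq:three} are now equalities. By
Lemma~\ref{lem:flow}(b),(c), the states $(0,n)$ with $n\ge2$ and $(1,n)$ with
$n\ge m+3$ contribute $O(1/\lambda)$ to $L$. Therefore
\begin{equation}\label{eq:simple}
\sqrt\lambda\,L\to A^\circ/k+B^\circ k .
\end{equation}

Every $k>0$ can be realized. Fix $\kappa=k\sqrt\lambda$. For simple strategies,
\eqref{eq:kappa} gives $\E N\le m+1+\kappa/\lambda$, so Lemma~\ref{lem:flow}
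applies. It shows that $\E N\to p_1(m+1)>\beta$ if $d(1,m+1)=\delta$, and that
$\E N\to p_1m<\beta$ if $d(1,m+1)=\lambda$. For fixed $\lambda$, the mean $\E N$
is continuous in $d(1,m+1)$, by the continuity of $\pi$ and Poisson domination.
Some intermediate value thus gives $\E N=\beta$.

Choosing $k=k^\circ=\sqrt{A^\circ/B^\circ}$ proves the formula for $L^\circ$. By
\eqref{eq:lower}, $L\sim L^\circ$ forces $\kappa\sim k^\circ\sqrt\lambda$.

\emph{Equilibria.} By Lemma~\ref{lem:fast}(a) and the remark after that lemma,
equilibrium strategies are eventually simple. Theorem~\ref{thm:rate}(iii) gives
$k=\sqrt{A/B}=rk^\circ$. Now \eqref{eq:simple} gives
$\sqrt\lambda\,L\to\sqrt{A^\circ B^\circ}\,(r+1/r)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:r}]
We use \eqref{eq:ABbin} and \eqref{eq:ABplan}.

(i) As $x\downarrow1$, we have $m=1$ and $w^*\to1$, so $A\to0$. The other three
constants have positive limits.

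(ii) Let $m\ge2$, and first evaluate the formulas at $g(n)=(n+1)/2$ for
$1\le n\le m+2$. Then $A^\circ=p_1\mu_1/2$, $B^\circ=p_0/2$ and $B\le1$. Also
$g(n)-nw^*=(1-n/x)/2$, so $A\ge p_1\mu_1(m-1)/4$. Hence $r^2\ge p_0(m-1)/4$.
These values of $g$ can be approximated arbitrarily well by a bounded function
with $g(1)=1$ and positive, strictly decreasing increments. The formulas are
continuous in $g(2),\dots,g(m+2)$, and $m$ is arbitrary.

(iii) Here $w^*\sim x^{\alpha-1}$ and $s\sim\alpha x^{\alpha-1}$. Comparing sums
with integrals,
\[
\sum_{n=1}^m\bigl(g(n)-nw^*\bigr)\sim\frac{1-\alpha}{2(1+\alpha)}\,x^{1+\alpha},
\qquad
\sum_{n=0}^{m-1}\ell(1,n)\sim\frac{\alpha(1-\alpha)}{2(1+\alpha)}\,x^{1+\alpha}.
\]
The terms containing $\delta$ are $O(x^\alpha)$, so $A^\circ/A\to\alpha$. Also
$B\sim p_0w^*$ and $B^\circ\sim p_0s$, so $B^\circ/B\to\alpha$. Thus $r\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equal}]
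In equilibrium, Lemma~\ref{lem:fast} gives $m_0=0$ and $m_1\ge1$. Hence
$L=\pi(1,0)\sim J(1,0)/\kappa$, with $J(1,0)>0$. The equilibrium orders follow
from Theorem~\ref{thm:rate}.

Let the planner tell agents to stay in the state $(1,1)$ and to switch in every
other state. Equation \eqref{eq:cut} at $(1,0)$ gives $\kappa L\le\nu p_1$.
Equation \eqref{eq:kappa} gives
$\kappa\ge\lambda(\beta-\pi(1,1))\ge\lambda(\beta-p_1+L)$. Therefore
$L\,(\beta-p_1+L)\le\nu p_1/\lambda$, which yields both bounds on $L^\circ$.
\end{proof}

\end{document}
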